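\documentclass[12pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thr}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\e}{\varepsilon}

\begin{document}
\begin{center}
{\Large\bf How many seasonal estimates are jointly normal\\[4pt]
in the flexible seasonal time series model\\[4pt]
with weakly dependent errors?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study local linear estimates of seasonal effects, centred at their means, at an interior time point. The smoothing window covers about $N=nh$ cycles, and the number of seasons is $d=N^{\gamma+o(1)}$ with $\gamma>0$. Read in time order, the errors have bounded moments of order $2+\zeta$, variances bounded below, and weak dependence coefficients $O(r^{-a})$, where $a>1$ for $\kappa$-dependence and $a>1+1/\zeta$ for $\lambda$-dependence. We prove that any $N^\rho$ of the estimates are asymptotically jointly normal, uniformly over rectangles, if $2\rho<\min\{\zeta,\ a-1+a\gamma\}$. Neither term can be increased. In our example for the second term the errors are uncorrelated and every season is exactly i.i.d.\ normal, yet the approximation error tends to one. For $\kappa$-dependence and $\gamma<\zeta/2$, the critical decay exponent for joint normality of all the seasons is therefore $1+\gamma/(1+\gamma)$. Below it, normality fails along a subsequence even for one fixed stationary error sequence.
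\end{abstract}
{\bf Keywords:} Flexible seasonal time series model; Local linear estimate; Weak dependence; Growing period; Lower bound\\
{\bf JEL classification:} C13; C14

\section{Introduction and previous research}

Suppose that a series is observed during $n$ cycles of $d$ seasons. The flexible seasonal model is
\begin{equation}\label{model}
y_{ij}=\alpha(t_i)+\beta_j(t_i)+e_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,d,
\end{equation}
where $t_i=i/n$, $\alpha$ is the trend, and the seasonal effects satisfy $\sum_j\beta_j=0$. Cai and Chen \cite{cai} proved joint asymptotic normality of the local linear estimates for $\alpha$-mixing errors. Kim and Pak \cite{kim} treated errors with $2+\zeta$ moments whose $\kappa$- or $\lambda$-weak dependence coefficients are $O(r^{-a})$. They require $a>2+1/\zeta$ and $a>4+2/\zeta$ respectively, which are the exponents in the invariance principle of Doukhan and Wintenberger \cite{dw}.

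In \cite{cai,kim} the period $d$ is fixed. For daily or hourly data with a yearly cycle, however, there are more seasons than cycles, and joint normality becomes a high-dimensional question. For independent vectors, normal approximation over rectangles was developed in \cite{cck13,cck17}. With $2+\zeta$ moments and $N$ observations, the critical dimension is $N^{\zeta/2}$ \cite{zw,kp}. Extensions to time series use mixing, $m$-dependence or physical dependence \cite{zw,ccw,phys}. We know of no published determination of the admissible number of seasons under $\kappa$- or $\lambda$-dependence.

\medskip\noindent\textbf{Weak dependence and problems}

The errors in \eqref{model} occur one after another, so we write
\[
e_{ij}=\e_{(i-1)d+j}
\]
and measure dependence on the real sequence $(\e_s)$. Following \cite{dl,dw,ded}, consider the covariance of $f(\e_{s_1},\dots,\e_{s_u})$ and $g(\e_{s'_1},\dots,\e_{s'_v})$, where the indices increase and $s'_1-s_u\ge r\ge1$. The coefficients $\kappa(r)$ and $\lambda(r)$ are the least numbers for which we always have
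\begin{align*}
|\Cov(f,g)|&\le uv\Lip f\Lip g\;\kappa(r),\\
|\Cov(f,g)|&\le\big(uv\Lip f\Lip g+u\|g\|_\infty\Lip f+v\|f\|_\infty\Lip g\big)\lambda(r).
\end{align*}
Lipschitz constants refer to the $\ell^1$ distance, and the functions in the second line are bounded. Clearly $\lambda(r)\le\kappa(r)$. For fixed $d$, polynomial decay of these coefficients is equivalent to the same decay for the vectors $(e_{i1},\dots,e_{id})$ used in \cite{kim}.

A long period has two opposite effects. There are more estimates to control, but the observations of each season lie further apart. We ask how far the joint normality in \cite{kim} extends when the period grows polynomially and the decay is slower. Apart from the known restriction due to moments, the answer is that
\begin{equation}\label{answer}
(nh)^{(a-1)/2}\,d^{\,a/2}
\end{equation}
is the critical number of jointly normal estimates, where $h$ is the bandwidth. Theorem~\ref{upper} proves normality for sets of seasons smaller than \eqref{answer} by a power of $nh$. Theorem~\ref{lower} gives errors for which normality fails on every set larger than \eqref{answer} by a power of $nh$. Their law depends on $n$, and Theorem~\ref{fixed} gives a counterexample for the full set of seasons whose law does not.

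\section{Main results and proof of theorems}

Fix $t\in(0,1)$. Put $N=nh$, $\Lambda=\log N$, $u_i=(t_i-t)/h$ and $S_k=N^{-1}\sum_iu_i^kK(u_i)$, where $K$ is the kernel. The local linear estimate of the $j$th seasonal effect is
\[
\hat\beta_j(t)=\frac1N\sum_{i=1}^nw_i\Big(y_{ij}-\frac1d\sum_{k=1}^dy_{ik}\Big),\qquad
w_i=\frac{(S_2-S_1u_i)K(u_i)}{S_0S_2-S_1^2}.
\]
Hence
\begin{equation}\label{rep}
\Theta_j:=\sqrt N\{\hat\beta_j(t)-E\hat\beta_j(t)\}=W_j-\bar W,\qquad W_j=N^{-1/2}\sum_iw_ie_{ij},
\end{equation}
where $\bar W=d^{-1}\sum_jW_j$.

\medskip\noindent\textbf{Assumptions:}

$A1$. The kernel is a symmetric Lipschitz probability density on $\mathbb R$, supported in $[-1,1]$. The functions $\alpha,\beta_j$ are nonrandom. As $n\to\infty$, we have $h\to0$, $N\to\infty$ and $d=N^{\gamma+o(1)}$, with $0<\gamma<\infty$.

$A2$. The vectors $\mathbf e_i=(e_{i1},\dots,e_{id})'$, $i\in\mathbb Z$, are centred and stationary. Their law may depend on $n$. For constants $\zeta>0$, $a>1$ and $C_0$ independent of $n$,
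\[
E|\e_s|^{2+\zeta}\le C_0,\qquad \Var\e_s\ge1/C_0,\qquad \kappa(r)\le C_0r^{-a}.
\]

$\bar A2$. As $A2$, with $\lambda$ in place of $\kappa$ and with $a>1+1/\zeta$.

\medskip
We write $C$ for constants independent of $n$, take $n$ large, and call a quantity \emph{negligible} if it is $O(N^{-c})$ for some $c>0$. For vectors and matrices, $\|\cdot\|$ is the largest absolute entry. We put $[x]_T=\max(-T,\min(x,T))$.

By $A1$, the weights vanish outside the \emph{window} $\{i:|u_i|\le1\}$, and Riemann sums give
\begin{equation}\label{weights}
w_i=K(u_i)+O(N^{-1}),\qquad N^{-1}\sum_iw_i^2=v_0+O(N^{-1}),\qquad v_0=\int K^2.
\end{equation}
For $1$-Lipschitz functions $f,g$ vanishing at zero,
\begin{equation}\label{cov}
|\Cov(f(\e_s),g(\e_{s+r}))|\le Cr^{-a'}\quad\text{for some }a'>1.
\end{equation}
Under $A2$, take $a'=a$. Under $\bar A2$, clipping at $T\ge1$ gives the bound $C(Tr^{-a}+T^{-\zeta})$, as in \cite[Lemma 4.1]{dw}, and so $a'=a\zeta/(1+\zeta)$. In particular,
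\begin{equation}\label{mean}
E\bar W^2\le C/d.
\end{equation}

Let $\mathbf R(r)=\Cov(\mathbf e_r,\mathbf e_0)$, $\Sigma_0=\sum_{r\in\mathbb Z}\mathbf R(r)$ and $G\sim\mathcal N(0,v_0\Sigma_0)$. By \eqref{cov}, the diagonal entries of $\Sigma_0$ are $\Var e_{1j}+O(d^{-a'})$. For a nonempty set $J$ of seasons, define
\[
\Delta_n(J)=\sup_{\mathcal R}\big|P\{(\Theta_j)_{j\in J}\in\mathcal R\}-P\{(G_j)_{j\in J}\in\mathcal R\}\big|,
\]
where $\mathcal R$ ranges over products of intervals. The exponent corresponding to \eqref{answer} is
\[
\rho_0=(a-1+a\gamma)/2.
\]

\medskip\noindent\textbf{Main results:}

The first lemma is a tail bound proportional to the size of the dependence coefficients. This allows us to sum it over many seasons. For an interval $I$ of integers, write $Z_I=\sum_{i\in I}Z_i$.

\begin{lem}\label{tail}
Fix $a>1$, $C_1\ge1$ and $\eta>0$. Let $Z_i$ be real random variables indexed by an interval of at most $C_1N$ integers, with $|Z_i|\le T$ and $EZ_I^2\le C_1|I|$ for all intervals $I$. Suppose that
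\[
|\Cov(f(Z_I),g(Z_{I'}))|\le B|I||I'|r^{-a}
\]
for all $1$-Lipschitz $f,g$ and all intervals with $\min I'-\max I=r\ge1$. Let $\ell\ge1$ and $\delta\ge\max(B\ell^{1-a},N^{-C_1})$. Then, for $N\ge N_0(C_1,\eta)$ and every interval $I$,
\[
E\big(|Z_I|-N^\eta(\sqrt{|I|}+T\ell)\big)_+^2\le N^\eta\delta|I|.
\]
\end{lem}
\emph{Proof}. Put $m(I)=\sqrt{|I|}+T\ell$ and $L=1+\lceil\log_2(C_1N)\rceil$. For $y\ge1$, let
\[
H(y)=\max_I|I|^{-1}E(|Z_I|-ym(I))_+^2\le C_1,\qquad X_I=(|Z_I|-2ym(I))_+.
\]
Then $X_I=0$ if $|I|\le\ell$. Since $(x-2c)_+\le(x-c)_+^2/c$, we also have $EX_I\le H(y)\sqrt{|I|}/y$.

Let $I$ be the union of adjacent intervals $I'$ and $I''$. Moving away from their common boundary, cut each into at most $L$ intervals of lengths $1,2,4,\dots$, the last possibly shorter. Two such intervals $P\subset I'$ and $Q\subset I''$ are at distance at least $\max(|P|,|Q|)$. As $X_PX_Q=0$ unless both are longer than $\ell$,
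\[
EX_PX_Q\le D|I|,\qquad D:=\delta+C_1H(y)/y^2.
\]
Fix an interval $I_0$ and put $z=2Lym(I_0)$. If $I\subset I_0$, then $(|Z_{I'}|-z)_+\le\sum_PX_P$, and likewise for $I''$. Therefore
\begin{equation}\label{cross}
E(|Z_{I'}|-z)_+(|Z_{I''}|-z)_+\le L^2D|I|.
\end{equation}

For $p,q\ge0$ and $x\ge z$,
\begin{equation}\label{elem}
(p+q-x-z)_+^2\le(p-x)_+^2+(q-x)_+^2+2(p-z)_+(q-z)_+.
\end{equation}
This is clear if $\min(p,q)\le z$. Otherwise take $\chi(u)=(u-x+z)_+^2$. Since $\chi(0)=0$ and $\chi''\le2$, we have $\chi(u+v)\le\chi(u)+\chi(v)+2uv$ for $u=p-z$ and $v=q-z$, which is \eqref{elem}.

Bisection, \eqref{cross} and \eqref{elem} now give, by induction on $k$,
\[
E(|Z_I|-(k+1)z)_+^2\le2kL^2D|I|\qquad(I\subset I_0,\ |I|\le2^k).
\]
The case $k=0$ holds because $z\ge T$. Taking $I=I_0$ and $k=L-1$, we obtain
\[
H(2L^2y)\le2L^3\{\delta+C_1H(y)/y^2\}.
\]
Iterate this $k=\lceil2C_1/\eta\rceil$ times, starting from $y=N^{\eta/2}$. For large $N$ the final argument of $H$ is at most $N^\eta$, and its value is at most $4L^3\delta+C_1N^{-k\eta/2}\le N^\eta\delta$. $\Box$

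\medskip
The second lemma underlies the lower bound. Independent groups of variables are perturbed by a common random amount of mean zero. The resulting dependence is of second order, with no factor for the number of groups. Perturbing a product density by centred factors is a classical way to preserve marginal laws, as in the Sarmanov family \cite{lee}.

Let $E_0$ denote expectation for independent standard normal coordinates. For a Lipschitz function $f$, let $L(f)$ be the sum of its Lipschitz constants in the separate coordinates. Thus $L(f)\le u\Lip f$ if $f$ has $u$ arguments.

\begin{lem}\label{mix}
Let $P_1,\dots,P_d$ be disjoint finite sets. Let $\varphi_j$ be a bounded Lipschitz function on $\mathbb R^{P_j}$ with $E_0\varphi_j=0$ and $E_0|\partial_s\varphi_j|\le\tau$ for all $s\in P_j$. Let $\sigma$ be a random variable with $E\sigma=0$, $|\sigma|\le\Lambda$ and $1+\sigma\varphi_j\ge0$ for all $j$. Let $Q_j^\sigma$ have density $1+\sigma\varphi_j$ with respect to the standard normal law, and put $Q^\sigma=\bigotimes_jQ_j^\sigma$. If $f,g$ are Lipschitz functions of disjoint sets $U,V$ of coordinates, then
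\begin{align}
\Big|\int f\,dQ^\sigma-E_0f\Big|&\le\Lambda\tau L(f),\label{mixa}\\
\big|E\Cov_{Q^\sigma}(f,g)\big|&\le5\Lambda^2\tau^2L(f)L(g).\label{mixb}
\end{align}
\end{lem}
\emph{Proof}. Let $L_j(f)$ be the part of $L(f)$ coming from $P_j$. For independent standard normal vectors $\xi,\xi'$ and Lipschitz $\varphi,f$, the Gaussian covariance identity \cite{hps} states that
\[
\Cov(\varphi(\xi),f(\xi))=\int_0^1E\big\langle\nabla\varphi(\xi),\nabla f(z\xi+\sqrt{1-z^2}\,\xi')\big\rangle\,dz.
\]
Freeze the coordinates outside $P_j$, and let $E_j$ denote Gaussian integration over $P_j$. The identity gives $|E_j\varphi_jf|\le\tau L_j(f)$. Replacing the factors of $Q^\sigma$ by normal laws one at a time proves \eqref{mixa}.

Define
\[
b_j(f,g)=E_j\{\varphi_j(f-E_jf)(g-E_jg)\},
\]
which is a function of the frozen coordinates. As $U$ and $V$ are disjoint,
\begin{equation}\label{one}
\Cov_{Q_j^\sigma}(f,g)=\sigma b_j(f,g)-\sigma^2(E_j\varphi_jf)(E_j\varphi_jg).
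\end{equation}
If $f$ is bounded, the covariance identity in the coordinates $V\cap P_j$ alone gives $|b_j(f,g)|\le2\tau\|f\|_\infty L_j(g)$. The same holds with $f$ and $g$ interchanged. A change in one frozen coordinate affects at most one of $f,g$. Applying these bounds to the resulting difference, and using bilinearity, we find
\begin{equation}\label{lipb}
L(b_j(f,g))\le2\tau\{L(f)L_j(g)+L_j(f)L(g)\}.
\end{equation}

Let $\bar Q_k^\sigma$ be the product of the marginals of $Q_k^\sigma$ on $U\cap P_k$ and $V\cap P_k$. Replacing $Q_k^\sigma$ by $\bar Q_k^\sigma$ successively in the integral of $fg$ yields
\[
\Cov_{Q^\sigma}(f,g)=\sum_j\int\Cov_{Q_j^\sigma}(f,g)\,d\nu_j^\sigma,\qquad
\nu_j^\sigma=\bigotimes_{k<j}Q_k^\sigma\otimes\bigotimes_{k>j}\bar Q_k^\sigma.
\]
Every factor of $\nu_j^\sigma$ is some $Q_k^\sigma$ or a marginal of it. Hence the proof of \eqref{mixa} gives
\[
\Big|\int b_j\,d\nu_j^\sigma-E_0b_j\Big|\le\Lambda\tau L(b_j).
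\]
The number $E_0b_j$ does not depend on $\sigma$, so $\sigma E_0b_j$ has mean zero. By \eqref{one} and \eqref{lipb}, the left side of \eqref{mixb} is therefore at most
\[
\Lambda^2\tau^2\sum_j\{2L(f)L_j(g)+2L_j(f)L(g)+L_j(f)L_j(g)\}\le5\Lambda^2\tau^2L(f)L(g).\quad\Box
\]

\begin{thr}\label{upper}
Assume $A1$ and either $A2$ or $\bar A2$. If $0\le\rho<\min(\zeta/2,\rho_0)$, then $\Delta_n(J)\to0$ for every sequence of sets $J=J_n$ with $|J|\le N^\rho$. In particular, $\Delta_n(\{1,\dots,d\})\to0$ if
\[
\gamma<\frac\zeta2\qquad\text{and}\qquad a>1+\frac{\gamma}{1+\gamma}.
\]
\end{thr}
\emph{Proof}. The last condition on $a$ is equivalent to $\gamma<\rho_0$, so it suffices to prove the first assertion. All vectors below are restricted to $J$. Put $p=|J|$. Since $p\le d$, we may assume that $\rho\le\gamma$ and $p\le N^{\rho+o(1)}$. We use Lindeberg's method with blocks, as in \cite{dw,bar}, and the smoothing of \cite{cck13,cck17}.

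\emph{Step 1: smoothing.} For a bounded rectangle $\prod_j[x_j^-,x_j^+]$, put $A=\Lambda\log(2p)$ and
\[
F(x)=\chi\Big(\frac\Lambda A\log\sum_j\big\{e^{A(x_j-x_j^+)}+e^{A(x_j^--x_j)}\big\}\Big).
\]
Here $\chi$ is smooth and nonincreasing, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Then $F=1$ on the rectangle and $F=0$ outside its $2/\Lambda$-enlargement. For each order up to three, the absolute partial derivatives of $F$ sum to at most $b:=C\Lambda^6$.

Nazarov's inequality \cite[Lemma A.1]{cck17} applies to a centred normal vector with variances bounded below. It shows that moving all faces of a rectangle by $z$ changes its probability by at most $Cz\sqrt{\log(2p)}$. For $z=2/\Lambda$ this tends to zero. By \eqref{rep} and \eqref{mean}, it is thus enough to prove that $EF(W)-EF(G)\to0$ uniformly in these $F$.

\emph{Step 2: parameters.} Let $\iota=0$ under $A2$ and $\iota=1$ under $\bar A2$. Put $\theta_0=(\rho+1/2)/(1+\zeta)<1/2$. We can choose $\theta>\theta_0$ and $c>0$ so that $T=N^\theta$ and $\ell=N^{1/2-c}/T\ge1$ satisfy
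\begin{equation}\label{par}
p\sqrt N\,T^{-1-\zeta}\le N^{-c},\qquad pT^\iota d^{-a}\ell^{1-a}\le N^{-c},\qquad p^2N(Nd)^{-a}\le N^{-c}.
\end{equation}
The first inequality uses $\theta>\theta_0$, and the third uses $\rho<\rho_0$. For the second, evaluate the exponent of its left side at $\theta=\theta_0$, $c=0$. If $\iota=0$, it is at most $\rho-a\gamma<0$. If $\iota=1$, it is at most
\[
a\theta_0-(a-1)(\rho+1/2)=\theta_0\{1-\zeta(a-1)\}<0.
\]
So it suffices to take $\theta$ close to $\theta_0$ and then $c$ small.

Put $M=\lfloor N^{c/(10a)}\rfloor$, $\eta=c/(1000a)$, $y=N^\eta$ and $q=\lceil N/M^3\rceil$. Cut the window into intervals $I_1,\dots,I_M$ with lengths of order $N/M$, separated by gaps of $q$ cycles. Note that $T\ell\le\sqrt q$.

\emph{Step 3: bounded blocks.} Let $Z_{ij}=w_i([e_{ij}]_T-E[e_{ij}]_T)$ and $Z_i=(Z_{ij})_{j\in J}$. By \eqref{par},
\[
E\Big\|W-N^{-1/2}\sum_iZ_i\Big\|\le Cp\sqrt N\,T^{-1-\zeta}\le CN^{-c}.
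\]
For each $j$, Lemma~\ref{tail} applies to $(Z_{ij})_i$ with the bound $CT$, with $B=CT^\iota d^{-a}$, and with $\delta=CN^{-c}/p$. Indeed, the variance condition follows from \eqref{cov}, and a lag of $r$ cycles is a lag of $rd$ observations. Under $\bar A2$ we also use $|f(Z_{I,j})-f(0)|\le CT|I|$. Summing over $j$ gives
\begin{equation}\label{block}
E\big(\|Z_I\|-C_2y\sqrt{|I|}\big)_+^2\le CyN^{-c}|I|\qquad(|I|\ge q)
\end{equation}
for a constant $C_2$.

Define $U_l$ by clipping the coordinates of $N^{-1/2}Z_{I_l}$ at $C_2y\sqrt{|I_l|/N}$ and then centring them. Then
\begin{equation}\label{clip}
\|U_l\|\le CyM^{-1/2},\qquad EU_{lj}^2\le C/M,\qquad E\|N^{-1/2}Z_{I_l}-U_l\|^2\le CyN^{-c}/M.
\end{equation}
By \eqref{block}, the gaps contribute at most $CMy\sqrt{q/N}\le CyM^{-1/2}$ in mean norm. Hence $E\|W-\sum_lU_l\|$ is negligible.

\emph{Step 4: covariances.} Let $U_l^*=N^{-1/2}\sum_{i\in I_l}w_i\mathbf e_i$. By \eqref{cov}, the lags $|r|\ge2$ contribute $O(d^{-a'})$ to each entry of $\Sigma_0$ and of $\sum_l\Cov U_l^*$. Using \eqref{weights} for the other three lags, we get
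\[
\Big\|\sum_l\Cov U_l^*-v_0\Sigma_0\Big\|\le C(d^{-a'}+M^{-2}).
\]
Applying \eqref{cov} to the function $x-[x]_T$, together with \eqref{clip}, gives
\[
E(U_{lj}^*-U_{lj})^2\le C(T^{-\zeta}+d^{-a'}+yN^{-c})/M.
\]
By the Cauchy--Schwarz inequality, $\|\sum_l\Cov U_l-v_0\Sigma_0\|$ is negligible.

Let $V_l\sim\mathcal N(0,\Cov U_l)$ be independent of each other and of the errors. Gaussian interpolation bounds $|EF(\sum_lV_l)-EF(G)|$ by $b\|\sum_l\Cov U_l-v_0\Sigma_0\|$. It remains to compare $\sum_lU_l$ with $\sum_lV_l$.

\emph{Step 5: the linear terms.} Put
\[
X_l=\sum_{k<l}U_k,\qquad F_l(x)=EF\Big(x+\sum_{k>l}V_k\Big),\qquad D_l=U_lU_l'-EU_lU_l'.
\]
Since $E\|V_l\|^3\le C(\Lambda/M)^{3/2}$, telescoping and Taylor's formula give
\begin{align}
EF\Big(\sum_lU_l\Big)-EF\Big(\sum_lV_l\Big)
&=\sum_{l,j}\Cov(\partial_jF_l(X_l),U_{lj})\label{lind}\\
&\quad+\frac12\sum_lE\langle\nabla^2F_l(X_l),D_l\rangle+O(by^3M^{-1/2}).\notag
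\end{align}
The variable $\partial_jF_l(X_l)$ is bounded by $b$ and is a $CbN^{-1/2}$-Lipschitz function of at most $CNp$ errors. The variable $U_{lj}$ is bounded by one and is a $CN^{-1/2}$-Lipschitz function of at most $CN$ errors. The two groups of errors are at least $qd$ apart. Under either dependence assumption, the first sum in \eqref{lind} is therefore bounded by
\[
CbMp^2N(qd)^{-a}\le CbM^{1+3a}N^{-c},
\]
which is negligible.

\emph{Step 6: the quadratic terms.} Bounding the second sum term by term would cost $p^3$ instead of $p^2$. We avoid this by showing that the $D_l$ average out before the Hessian changes much.

Fix $j,k\in J$ and put $Y_l=My^{-2}(D_l)_{jk}$. This variable is centred and bounded by $C$. It is a $C\sqrt{M/N}$-Lipschitz function of at most $CN/M$ errors. Blocks whose indices differ by $r$ are at least $rqd$ observations apart. Thus $(Y_l)$ satisfies the covariance condition of Lemma~\ref{tail} with
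\[
B=CN(qd)^{-a}\le CM^{3a}N^{-c}p^{-2}=:\delta.
\]
Since $B\le1$ and $a>1$, it also satisfies the variance condition. Apply the lemma with $\ell=1$ and sum over the $p^2$ pairs. As $p^2y\delta\le1$, we obtain
\begin{equation}\label{quad}
E\Big\|\sum_{l\in I}D_l\Big\|\le Cy^3\sqrt{|I|}/M
\end{equation}
for every interval $I\subset\{1,\dots,M\}$.

Divide $\{1,\dots,M\}$ into runs of length $m=\lceil M^{1/3}\rceil$, the last possibly shorter. If $l$ belongs to the run starting at $l_0$, then the absolute entries of $\nabla^2F_l(X_l)-\nabla^2F_{l_0}(X_{l_0})$ sum to at most
\[
b\Big(\|X_l-X_{l_0}\|+\sum_{l_0<k\le l}E\|V_k\|\Big)\le CbmyM^{-1/2}.
\]
Also $\sum_l\|D_l\|\le Cy^2$. Replace each Hessian by the first one of its run and use \eqref{quad}. The second sum in \eqref{lind} is then bounded by
\[
Cby^3(mM^{-1/2}+m^{-1/2})\le Cby^3M^{-1/6},
\]
which is negligible. $\Box$

\medskip\noindent\emph{Remark 1}. If the $\beta_j''$ are uniformly bounded and $nh^5\log N\to0$, then $\sqrt N$ times the bias is $o(\Lambda^{-1/2})$, uniformly in $j$. By Nazarov's inequality, Theorem~\ref{upper} then holds with $\beta_j(t)$ in place of $E\hat\beta_j(t)$.

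\medskip\noindent\emph{Remark 2}. The bound $\zeta/2$ is already necessary for independent errors \cite{zw,kp}. For our weights, take i.i.d.\ errors equal to a standard normal variable plus an independent symmetric jump $\pm\Lambda\sqrt N$, which occurs with probability $(\Lambda\sqrt N)^{-2-\zeta}$. The moment conditions hold. The $W_j$ are independent, and considering a single jump shows that $P(|W_j|>c\Lambda)\ge N^{-\zeta/2-o(1)}$ for some $c>0$. Since $\|G\|=O_p(\sqrt\Lambda)$, we get $\Delta_n(J)\to1$ whenever $|J|\ge N^\rho$ with $\rho>\zeta/2$.

\medskip
The bound $\rho_0$ has a different cause. In the next example every $W_j$ is exactly normal.

\begin{thr}\label{lower}
Assume $A1$, and let $a>1$ and $\rho_1>\rho_0$. For each large $n$ there is a strictly stationary sequence $(\e_s)$ such that:

{\rm(i)} $\sup_{r\ge1}r^a\kappa(r)\to0$ as $n\to\infty$, and hence the same holds for $\lambda$;

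{\rm(ii)} the $\e_s$ are uncorrelated, and for each $j$ the sequence $(e_{ij})_{i\in\mathbb Z}$ is i.i.d.\ standard normal;

{\rm(iii)} $P\{\max_{j\le d}|\Theta_j|\le\sqrt{2v_0\rho_1\log N}+C\}\to1$.

Consequently, if $\rho>\rho_1$, then $\Delta_n(J)\to1$ for every sequence of sets of seasons with $|J|\ge N^\rho$.
\end{thr}
\emph{Proof}. \emph{Construction.} Mark the integers independently with probability $1/(dN\Lambda)$. A \emph{block} runs from a mark up to, but not including, the next mark. Call it \emph{short} if its length is at most $R_n=\lfloor dN\Lambda^2\rfloor$. The residue classes modulo $d$ divide each block into \emph{pieces}.

Let $\omega$ be the vector of weights on the window, normalized to have Euclidean length one. For a piece $P$ of a short block, list the coordinates of $x\in\mathbb R^P$ in time order. Let $M_P(x)$ be the largest absolute scalar product of $x$ with a translate of $\omega$ that fits in this list, or zero if none fits. Define
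\[
z_n=\sqrt{2\rho_1\Lambda},\qquad \psi_P=\min\{1,(M_P-z_n)_+\},\qquad
\varphi_P=\frac{\psi_P-E_0\psi_P}{1-E_0\psi_P}.
\]

By \eqref{weights}, two translates of $\omega$ at distance $k$ differ by at most $Ck/N$ in Euclidean norm. There are $O(N\Lambda^2)$ translates, and each is within $C\Lambda^{-2}$ of one of $O(\Lambda^4)$ selected ones. So the standard normal probability of $\{M_P\ge z_n\}$ is at most
\[
\pi_n:=C\Lambda^4e^{-(z_n-1)^2/2}+CN\Lambda^2e^{-\Lambda^4/C}=N^{-\rho_1+o(1)}.
\]
Since $\|\omega\|\le CN^{-1/2}$, it follows that
\begin{equation}\label{tau}
E_0\psi_P\le\pi_n,\qquad E_0|\partial_s\varphi_P|\le\tau:=C\pi_nN^{-1/2}.
\end{equation}

Give each short block an independent variable $\sigma$, equal to $-1$ with probability $1-1/\Lambda$ and to $\Lambda-1$ otherwise. Then $E\sigma=0$ and $0\le1+\sigma\varphi_P\le\Lambda$. Given the marks and these variables, let the errors on different pieces be independent. On a piece $P$ of a short block, give them density $1+\sigma\varphi_P$ with respect to the standard normal law. Elsewhere let them be independent standard normal variables.

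This rule commutes with shifts. Whether $s$ lies in a short block, and in which one, is determined by the marks within distance $R_n$ of $s$. The values in a short block can be generated from a uniform variable attached to its first point. Thus $(\e_s)$ is a function of an i.i.d.\ sequence with window radius $R_n$. In particular, it is strictly stationary and $\kappa(r)=0$ for $r>2R_n$.

\emph{Proof of (i).} Let $f,g$ be as in the definition of $\kappa(r)$, and condition on the marks and all the $\sigma$'s. Applying \eqref{mixa} block by block, we see that the conditional mean of $f$ is within $\Lambda\tau L(f)$ of the constant $E_0f$, and similarly for $g$. So the covariance of the conditional means is at most $\Lambda^2\tau^2L(f)L(g)$ in absolute value.

At most one block contains arguments of both $f$ and $g$. The conditional covariance is zero unless this block exists and is short. In that case, integrate out the errors in the other blocks. This does not change the conditional covariance or increase $L(f)$ and $L(g)$, and the resulting functions do not involve the $\sigma$ of the common block. Averaging over that $\sigma$ by \eqref{mixb}, and adding the two contributions, we get
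\[
\kappa(r)\le6\Lambda^2\tau^2=N^{-1-2\rho_1+o(1)}\qquad(r\ge1).
\]
For $r\le2R_n$ we have $r^a\le N^{a(1+\gamma)+o(1)}=N^{1+2\rho_0+o(1)}$. This proves (i).

\emph{Proof of (ii).} A season has at most one piece in each block. Given the marks, its pieces are therefore independent, each with density $E(1+\sigma\varphi_P)=1$. So each season is i.i.d.\ standard normal. Since every $\varphi_P$ is even, changing the signs of all errors in one season preserves the joint law. Hence different seasons are uncorrelated.

\emph{Proof of (iii).} The window contains $O(Nd)$ consecutive observations. With probability tending to one they all lie in one short block, and this block has $\sigma=-1$. Each of its pieces then has density $(1-\psi_P)/(1-E_0\psi_P)$, which vanishes on $\{M_P\ge z_n+1\}$. Therefore
\begin{equation}\label{cap}
P\Big\{\max_{j\le d}\Big|\sum_i\omega_ie_{ij}\Big|<z_n+1\Big\}\to1.
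\end{equation}
Now (iii) follows from \eqref{rep}, \eqref{weights} and \eqref{mean}.

Finally, $\Sigma_0$ is the identity by (ii). If $|J|\ge N^\rho$, then $\max_{j\in J}|G_j|\ge(1-o_p(1))\sqrt{2v_0\rho\Lambda}$. So the cube in (iii), restricted to $J$, has normal probability tending to zero. $\Box$

\begin{thr}\label{fixed}
Assume $A1$ and $1<a<1+\gamma/(1+\gamma)$. There is a centred strictly stationary sequence $(\e_s)$, not depending on $n$, with positive variance and all moments finite, such that $\lambda(r)\le\kappa(r)\le r^{-a}$ for all $r\ge1$ and
\[
\limsup_{n\to\infty}\Delta_n(\{1,\dots,d\})=1.
\]
\end{thr}
\emph{Proof}. We have $\rho_0<\gamma$. Choose $\rho_1\in(\rho_0,\gamma)$ and $0<\delta<1/2$ with
\begin{equation}\label{slack}
\sqrt{2\rho_1}+2\delta\sqrt\gamma<(1-2\delta)\sqrt{2\gamma}.
\end{equation}
We shall superpose the examples of Theorem~\ref{lower} for a sparse set of sample sizes.

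\emph{Filters.} Let $\xi$ be an i.i.d.\ standard normal sequence. A \emph{filter} of radius $R$ is a map of the form
\[
\Psi(x)_s=x_s+H\big((x_{s+k},\upsilon_{s+k})_{|k|\le R}\big),
\]
where $H$ is bounded and Lipschitz, and $(\upsilon_s)$ is an auxiliary i.i.d.\ sequence of uniform vectors, independent of $x$. A composition of filters with independent auxiliary sequences is a filter. For jointly stationary $x,x'$ with $L^2$ norms at most two, and a constant $A$ depending only on $\Psi$,
\begin{align}
|\kappa_x(r)-\kappa_{x'}(r)|&\le4\|x_0-x_0'\|_{L^2},\label{f1}\\
\kappa_{\Psi(x)}(r)&\le A\kappa_x(r-2R)\qquad(r>2R),\label{f2}\\
\|\Psi(x)_0-\Psi(x')_0\|_{L^p}&\le A\|x_0-x_0'\|_{L^p}\qquad(p\ge1).\label{f3}
\end{align}
The first and third bounds follow from the Cauchy--Schwarz and Minkowski inequalities. For the second, integrate out the two disjoint sets of auxiliary variables.

Let $x^{(n)}$ be the sequence of Theorem~\ref{lower}. Given the marks and the $\sigma$'s, couple each piece maximally with the corresponding coordinates of $\xi$. By \eqref{tau}, $P(x_0^{(n)}\ne\xi_0)\le C\Lambda\pi_n\to0$. Both variables are standard normal, so $x_0^{(n)}\to\xi_0$ in every $L^p$, $p<\infty$. Moreover, $x^{(n)}_0$ is a measurable function of $\xi$ and of auxiliary variables within distance $R_n$. Bounded Lipschitz functions are dense in $L^p$. Hence, for fixed $n$, the sequence $x^{(n)}$ is an $L^p$ limit of sequences $\Phi(\xi)$, where $\Phi$ is a filter of radius $R_n$.

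\emph{Induction.} Start with the identity filter $\Psi_0$. Suppose that $\Psi=\Psi_{k-1}$ has radius $R$ and that $x=\Psi(\xi)$ satisfies
\begin{equation}\label{ind}
\|x_0-\xi_0\|_{L^2}<\delta,\qquad\sup_rr^a\kappa_x(r)<1.
\end{equation}
By \eqref{f3}, $\Psi(x^{(n)})_0\to\Psi(\xi)_0$ in every $L^p$. The sequence $\Psi(x^{(n)})$ also satisfies \eqref{ind} for large $n$: use \eqref{f1} for $r\le4R$, and \eqref{f2} with Theorem~\ref{lower}(i) for $r>4R$.

Write $x_{ij}=x_{(i-1)d+j}$, and put $m_k=E\Psi(\xi)_0$ and
\[
T_j(x)=\sum_i\omega_i\{\Psi(x)_{ij}-x_{ij}-m_k\}.
\]
For $x=\xi$ and $d>2R$, the terms in braces are independent, centred and bounded, with variance at most $\delta^2$. Bernstein's inequality gives
\[
P\{|T_j(\xi)|>2\delta\sqrt{\log d}\}\le d^{-2+o(1)}.
\]
With probability tending to one, the window enlarged by $R$ observations on each side lies in one block of $x^{(n)}$. Given such marks and the $\sigma$'s, the sum $T_j(x^{(n)})$ involves at most $2R+1$ pieces. Their joint density is at most $\Lambda^{2R+1}=d^{o(1)}$. A union bound and \eqref{cap} now show that, for large $n$, the sequence $x=\Psi(x^{(n)})$ satisfies
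\begin{equation}\label{open}
P\Big\{\max_{j\le d}\Big|\sum_i\omega_i(x_{ij}-m_k)\Big|<z_n+1+2\delta\sqrt{\log d}\Big\}>1-\frac1k.
\end{equation}

Fix a large $n=n_k$. Approximate $x^{(n)}$ by $\Phi(\xi)$ in $L^{k+1}$, and put $\Psi_k=\Psi\circ\Phi$. A close enough approximation preserves \eqref{ind}, by \eqref{f1}, because only the lags up to $2(R+R_n)$ matter. The event in \eqref{open} is open and involves finitely many coordinates. So \eqref{open} holds throughout an $L^2$ neighbourhood of any sequence for which it holds, and it too is preserved.

The increment $\|\Psi_k(\xi)_0-\Psi_{k-1}(\xi)_0\|_{L^{k+1}}$ can be made as small as we wish. Choose the increments summable, and so small that the limit stays in all the neighbourhoods just described. The limit $x$ is stationary and has all moments. It satisfies $\kappa_x(r)\le r^{-a}$, $\Var x_0\ge(1-\delta)^2$, and \eqref{open} at every $n_k$. Put $\e_s=x_s-Ex_0$.

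\emph{Failure of normality.} By \eqref{open} and \eqref{mean}, along $(n_k)$ the vector $\Theta$ lies, with probability tending to one, in a nonrandom cube of half-side
\[
\{\sqrt{2\rho_1}+2\delta\sqrt\gamma+o(1)\}\sqrt{v_0\Lambda}.
\]
Select $d^{1-o(1)}$ seasons at mutual distance at least $\log d$ modulo $d$. By \eqref{cov}, the correlations between the corresponding $G_j$ tend to zero uniformly. Slepian's comparison with an equicorrelated normal vector gives
\[
P\{\|G\|>(1-2\delta)\sqrt{2\gamma v_0\Lambda}\}\to1.
\]
By \eqref{slack}, the centred cube with the above half-side has normal probability tending to zero. By Anderson's inequality, no translate of it has larger normal probability. $\Box$

\section{Conclusions}

Under our assumptions, $\min\{\zeta,\ a-1+a\gamma\}/2$ is the exact exponent for the number of seasonal estimates that must be jointly normal, whenever it is smaller than $\gamma$. When it is larger than $\gamma$, all the seasons are covered.

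Thus the decay conditions of \cite{kim}, imposed uniformly on the errors in time order, allow every polynomial period with $\gamma<\zeta/2$, just as independence does. For $\kappa$-dependence, the least decay exponent with this property is $2-2/(2+\zeta)$. It has the same limit as the exponent $2+1/\zeta$ of \cite{kim} when $\zeta\to\infty$. For errors with all moments bounded, $a=2$ is exactly the least exponent that allows every polynomially growing period.

In the example of Theorem~\ref{lower}, Gaussian critical values are conservative, and the failure cannot be seen in the covariances or in any single season. We have not treated the boundary case $\rho=\min(\zeta/2,\rho_0)$, or periods growing faster than every power of $nh$.

\end{document}
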